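# The Exact Error of Importance Sketching in Low-rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ISLET estimator of Zhang, Luo, Raskutti and Yuan recovers a tensor of low Tucker rank from two passes over the data. Its error bound consists of the minimax term $m\sigma^2/n$ and a second term that does not vanish with the noise. We determine how far the second term can be reduced. Under Gaussian design, with fixed ranks and side lengths $p\to\infty$, we find the smallest squared error, constant included, of any procedure that sees the design through $k$ adaptive rounds of column and row sketches. The answer is a scalar recursion, in which the sketch dimension $M$ enters through the spectral tail of an explicit operator. ISLET uses $M=O(p)$ and is exactly optimal among all two-round procedures with $M=o(p^2)$. For tensors of order $d\ge3$ it stops being optimal at $M\asymp p^2$. A sketch of dimension $O(p^{d-1})$ lowers the second term from order $(p/n)^3$ to order $(p/n)^{d+1}$, with the same order of time and memory. No sketch of dimension $o(p^d)$ does better.

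## 1 Introduction

The design of a tensor regression is often too large to keep in memory. Zhang, Luo, Raskutti and Yuan [18] address this by *importance sketching*. Their procedure, ISLET, uses one pass to find a subspace near the unknown tensor, and a second pass to regress on the covariates projected onto that subspace. For order three and a sample split into parts of sizes $n_1$ and $n_2$, their Theorem 4 bounds the squared error, up to a factor $1+o(1)$, by

$$\frac m{n_2}\Big(\sigma^2+C_1\frac{mp\,\tilde\sigma^4}{n_1^2\lambda_0^2}\Big).\tag{1}$$

Here $m$ is the number of degrees of freedom, $\tilde\sigma^2$ is the variance of a response, and $\lambda_0$ is the least nonzero singular value of a matricization.

Their minimax lower bound matches the first term. The second term dominates when the noise is small, and an estimator with access to the whole design does not incur it. We ask whether this term is caused by the analysis, by the particular sketch, or by sketching itself.

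### 1.1 Problem Statement

Let $A\in\mathbb R^{p_1\times\cdots\times p_d}$ have Tucker rank $\mathbf r=(r_1,\dots,r_d)$, and let

$$y=XA+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).$$

The linear map $X$ has independent standard normal entries and is independent of $\varepsilon$. Put $p=\max_jp_j$ and $\tilde\sigma^2=\|A\|^2+\sigma^2$.

**Definition 1.** A *$(k,M,L)$-procedure* receives $y$ and works for $k$ rounds. In each round it first chooses a subspace of tensors and receives the restriction of $X$ to it (a *column sketch*). It then chooses vectors $w\in\mathbb R^n$ one at a time and receives $X^*w$ (*row sketches*). Every choice may depend on all earlier answers and on independent randomness. The column sketches have total dimension at most $M$, and there are at most $L$ row sketches. Computation is unrestricted.

ISLET is a $(2,m,1)$-procedure. One step of gradient descent, one block update of alternating least squares, and one Riemannian Gauss–Newton step each take one round.

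### 1.2 Our Contributions

We find the optimal error in this class. The following special case can be compared directly with (1).

**Theorem 1 (Two rounds, order three: informal).** *Let $p_j=p$, let the ranks be fixed, and let all nonzero singular values of the matricizations of $A$ equal $\lambda$. Suppose $n\gg p\tilde\sigma^2/\lambda^2$ and $L\ge1$ is smaller than $p$ by more than a logarithmic factor. The optimal squared error of a $(2,M,L)$-procedure is $1+o(1)$ times*

$$\frac mn\Big(\sigma^2+\frac{(mp-M)\,\tilde\sigma^4}{n^2\lambda^2}\Big)\qquad\text{if }m\le M\le(1-c)mp,$$

$$\frac mn\Big(\sigma^2+\frac{mp^2\,\tilde\sigma^6}{3n^3\lambda^4}\Big)\qquad\text{if }(1+c)mp\le M=o(p^3).$$

First, (1) holds with $C_1=1$ and $n_1=n_2=n$. This constant cannot be lowered until the sketch is about $p$ times larger than that of ISLET.

Second, a larger sketch does help, and we construct a procedure that attains the optimum. For a tensor of order $d$, sketches of dimension $O(p^{q-1})$ give convergence of order $q$, for each $q\le d$. In particular, the quadratic convergence of Gauss–Newton can be exceeded for tensors.

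Third, the lower bound holds for every order, every fixed core and every fixed number of rounds. It allows far more matrix–vector products than there are parameters, and possibly more than there are samples.

The proof shows that after each round the posterior is close, in entropy, to the uniform law on a small ball in the rank-$\mathbf r$ manifold. The best next sketch consists of the principal components of this curved ball. The components left out act as additional noise.

### 1.3 Related Literature

Iterating the tangent-space regression of [18] gives recursive importance sketching [8] and Riemannian Gauss–Newton [9], both of which converge quadratically. For matrices, [15] recently obtained this rate at rank-optimal sample size. The minimax bounds in [9, 18] concern the statistical error and do not restrict access to the data.

The closest lower bounds are those of Celentano, Montanari and Wu [5] and Montanari and Wu [10]. They show that a scalar recursion bounds the error of all first-order methods using a bounded number of matrix–vector products. Our theorem is modelled on that form of statement. Their class excludes ISLET, whose second round uses $m$ products. State evolution for some higher-order methods is derived in [4], as a prediction for a given algorithm.

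Query lower bounds for spiked matrices appear in [7, 12]. Worst-case lower bounds for second-order and Gauss–Newton methods appear in [1, 17]. To our knowledge, none of these works determines the error of importance sketching or its dependence on the sketch dimension.

We use three known tools: Gaussian conditioning [2, 3], mixture densities as a means of bounding information [16], and the assembly formula of [18]. Raising the order of convergence by using higher derivatives is a classical idea [13].

### 1.4 Organization

Section 2 describes the procedure, and Section 3 gives a deterministic oracle inequality. Section 4 states the matching upper and lower bounds, and Section 5 discusses their scope. Proofs and technical lemmas are in Appendices A and B.

## 2 Our Procedure: Osculating ISLET

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of an operator. The orthogonal projection onto $V$ is $P_V$, and $P_V^\perp=I-P_V$. The matricization of $B$ whose rows are indexed by the modes in $J$ is $B_{(J)}$. Let $\mathbb M$ be the manifold of tensors of rank exactly $\mathbf r$, and put

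$$N=\sum_jr_j(p_j-r_j),\qquad m=N+\prod_jr_j.$$

Let $\mathcal R$ be the set of tensors whose Tucker ranks are all at most $10\prod_jr_j$. For a tensor $Z$ and an operator $Y$, let $\|Z\|_\circ$ and $\|Y\|_\circ$ be the suprema of $\langle Z,h\rangle$ and $\|Yh\|$ over unit $h\in\mathcal R$.

**Osculating spaces.** Let $B=[\![S_B;U_1,\dots,U_d]\!]\in\mathbb M$ have orthonormal frames $U_j$. Put $P_j=U_jU_j^\top$, $G_j=(S_B)_{(j)}(S_B)_{(j)}^\top$ and

$$\Pi_l^B=\sum_{|J|=l}\ \bigotimes_{j\in J}(I-P_j)\otimes\bigotimes_{j\notin J}P_j.$$

The *osculating space* $\mathcal O_q(B)$ is the range of $\Pi^B_{<q}=\sum_{l<q}\Pi_l^B$. Its dimension is $D_q\asymp p^{q-1}$.

For matrices $\Delta_j\in\mathbb R^{p_j\times r_j}$ with $U_j^\top\Delta_j=0$, let

$$Q_l(\Delta)=\sum_{|J|=l}S_B\times_{j\in J}\Delta_j\times_{j\notin J}U_j.$$

Then $\|Q_1(\Delta)\|^2=\sum_j\|\Delta_jG_j^{1/2}\|_F^2$. The range $H(B)$ of $Q_1$ has dimension $N$ and is the orthogonal sum of $d$ *arms*, one for each mode. For $x=Q_1(\Delta)$ we write $Q_l^B(x)=Q_l(\Delta)$. The tangent space $T(B)=\mathcal O_1(B)\oplus H(B)$ is the sketch used by ISLET. Tangent vectors and values of $Q_l$ have rank at most $2\mathbf r$.

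**Assembly.** In this notation, the assembly formula of [18] maps $\gamma=[\![S';U_1,\dots,U_d]\!]+Q_1(\Delta)\in T(B)$ to

$$\psi_B(\gamma)=[\![S';U_1+F_1,\dots,U_d+F_d]\!],\qquad F_j=\Delta_jG_j\big(S'_{(j)}(S_B)_{(j)}^\top\big)^{-1}.\tag{2}$$

**The covariance operator.** Fix $q\in\{2,\dots,d\}$, let $\omega_B$ be standard Gaussian on $H(B)$, and define

$$\mathcal C(B)=\mathbb E\big[Q_q^B(\omega_B)\otimes Q_q^B(\omega_B)\big].$$

Under this law the matrices $\Delta_jG_j^{1/2}$ are independent and standard Gaussian on the complements of the $U_j$. Hence

$$\mathcal C(B)=\sum_{|J|=q}\ \bigotimes_{j\in J}(I-P_j)\otimes\Sigma_J,\qquad \Sigma_J=B_{(J)}^\top\Big(\bigotimes_{j\in J}(B_{(j)}B_{(j)}^\top)^+\Big)B_{(J)}.\tag{3}$$

Its nonzero eigenvalues are those of the $\Sigma_J$, each repeated $\prod_{j\in J}(p_j-r_j)$ times. The key quantity is

$$K_q(M)=\text{the sum of all but the }M\text{ largest eigenvalues of }\mathcal C(A).$$

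It depends on $A$ only through the core.

### 2.2 The Procedure

The inputs are $\mathbf r$, $k$, $q$ and $M\ge(k-1)D_q$. Neither the core nor $\sigma$ is needed.

**Step 1 (First round).** Query $X^*y$ and put $\tilde A=X^*y/n$. Let $\hat A_1$ be a best rank-$\mathbf r$ approximation of $\tilde A$.

**Step 2 (Osculating sketch).** In round $t\ge2$, take the column sketch on $\mathcal O_q(\hat A_{t-1})$. In round 2, add the span $E_*$ of $M-(k-1)D_q$ leading eigenvectors of $\mathcal C(\hat A_1)$.

**Step 3 (Regression and assembly).** Let $V$ be the sum of the column sketches so far, and let $W$ be the span of the row queries so far. The observed part of the design is

$$\bar X=XP_V+P_WXP_V^\perp.$$

Put $B=\hat A_{t-1}$ and $T=T(B)$, and let $X_T^+$ be the pseudoinverse of $X$ restricted to $T$. Starting at $\gamma=B$, iterate

$$\gamma\ \mapsto\ \Psi(\gamma)=X_T^+\big(y-\bar X(\psi_B(\gamma)-\gamma)\big).\tag{4}$$

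Set $\hat A_t=\psi_B(\lim\gamma)$, or $\hat A_t=B$ if this is undefined.

The ISLET estimate is $\psi_B(X_T^+y)$ with $B=\hat A_1$, which corresponds to the first iterate of (4).

**Remark 1 (Initialization).** With $R_1^2=N\tilde\sigma^2/n$, the proofs use only that $\hat A_1\in\mathbb M$ is a function of $\tilde A$ satisfying

$$\|\hat A_1-A\|=O_P(R_1),\qquad \|P_{T(\hat A_1)}(\tilde A-\hat A_1)\|=o_P(R_1).\tag{5}$$

By Lemma 5, this also holds after one sweep of higher-order orthogonal iteration (HOOI) started from frames with $\sin\Theta$ error $O_P(R_1)$. The proof of [18, Theorem 4] shows that HOOI produces such frames when $d=3$ and $n\ge C\tilde\sigma^2p^{3/2}$, with $C$ depending on the core. So HOOI may be used throughout the range considered there.

**Computation and implementation.** Take $k=2$ and $M=D_q$. Apart from $X^*y$ and $\|y\|$, the iteration needs only the $m\times D_q$ matrix $P_TX^*XP_V$. For fixed ranks, projecting one covariate takes $O(p^d)$ operations, and updating this matrix takes $O(p^q)$. Thus for every $q\le d$ the second pass uses $O(np^d)$ time and $O(p^d)$ memory. The iteration (4) converges geometrically and does not access the data.

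## 3 Oracle Inequality

From now on, fix a core $S$ of full Tucker rank, scaled so that $\|S\|=1$. Let $\Omega$ be the set of tensors $[\![S;U_1,\dots,U_d]\!]$ with orthonormal frames. Constants $c,C$ may depend on $S$ and the other fixed parameters, but not on $p$, $n$ or $\sigma$.

**Theorem 2 (Oracle inequality).** *Let $A\in\Omega$, $B\in\mathbb M$ and $T=T(B)\subseteq V$, with $X$ injective on $T$. Put*

$$\xi=X_T^+(y-\bar XA),\qquad\theta=\|B-A\|+\|\xi\|,\qquad\kappa=1+\|X_T^+\|\,\|\bar X\|_\circ.$$

*If $\kappa\theta\le c$, then (4) converges and its output satisfies $\|\hat A-A-\xi\|\le C\kappa\theta\|\xi\|$.*

*Proof.* Let $\gamma^*=P_TA$. By Lemma 1, $\psi_B(\gamma^*)=A$, and so $\Psi(\gamma^*)=\gamma^*+\xi$. The ball of radius $2\theta$ about $\gamma^*$ in $T$ contains $B$. On this ball $\psi_B-\mathrm{id}$ is $C\theta$-Lipschitz and has increments in $\mathcal R$. Hence $\Psi$ is a $C\kappa\theta$-contraction of the ball. Its fixed point is $\gamma^*+\xi+O(\kappa\theta\|\xi\|)$, and applying $\psi_B$ gives the claim. ∎

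## 4 The Exact Error under Gaussian Design

**Condition 1.** The parameters $d,k,q,S$ are fixed, and $p_j\asymp p\to\infty$. The numbers $n$, $\sigma>0$, $L\ge1$ and $M$ satisfy

$$p\tilde\sigma^2=o(n),\qquad L\log(n/\sigma^2)=o(p),\qquad M=o(p^d),\qquad K_q(M)\ge cp^q.$$

The last requirement holds whenever $M\le(1-c')\operatorname{rank}\mathcal C(A)$ for a fixed $c'>0$, and in particular whenever $M=o(p^q)$. Define

$$\boxed{\ \tau_1=\frac{\tilde\sigma^2}n,\qquad\tau_{t+1}=\frac{\sigma^2+K_q(M)\,\tau_t^{\,q}}n.\ }\tag{6}$$

Let $\pi$ be the law on $\Omega$ under which the frames are independent and uniform.

**Theorem 3 (Upper bound).** *Assume Condition 1 and (5), and let $A\sim\pi$.*

*(a) If $M\ge(k-1)D_q$, osculating ISLET is a $(k,M,1)$-procedure and*
$$\|\hat A_k-A\|^2=(1+o_P(1))\,m\tau_k.$$

*(b) ISLET without sample splitting satisfies the same formula with $k=q=2$ and $M=m$.*

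*Proof.* See Appendix A.2. ∎

Rotating the modes at random before running the procedure gives the same conclusions for every fixed $A\in\Omega$.

**Theorem 4 (Lower bound).** *Assume Condition 1 and let $A\sim\pi$. For every $(k,M,L)$-procedure, even one that knows $S$ and $\sigma$, and every fixed $\delta>0$,*
$$\mathbb P\big(\|\hat A-A\|^2\le(1-\delta)\,m\tau_k\big)\to0.$$
*In particular, $\sup_{A\in\Omega}\mathbb E\|\hat A-A\|^2\ge(1-o(1))\,m\tau_k$.*

*Proof.* See Appendices A.1 and A.3. We give the procedure the osculating sketches for free, which confines the posterior to a ball of known radius. We then show that the posterior density at $A$ exceeds the uniform density on that ball by a factor of at most $e^{o(m)}$. Concentration on the ball determines the residual of every possible next sketch. ∎

**Remark 2 (The constant in (1)).** For $d=3$ we have $\operatorname{tr}\Sigma_{\{j,j+1\}}\le r_j/\lambda_0^2$, with indices modulo 3. Hence $K_2(m)\le mp/\lambda_0^2$, which gives $C_1=1$ for every core. In the setting of Theorem 1, $\mathcal C(A)$ has $(1+o(1))mp$ nonzero eigenvalues for $q=2$, all equal to $\lambda^{-2}$. For $q=3$ it has $(p-r)^3$ nonzero eigenvalues, all equal to $r\lambda^{-4}$, and $D_3\sim mp$. Theorem 1 follows.

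**Corollary 1 (When sketching is fully efficient).** *Assume Condition 1, $k\ge2$, $\sigma\le1$ and $M\ge(k-1)D_q$. Some $(k,M,L)$-procedure has squared error $(1+o_P(1))m\sigma^2/n$ if and only if*
$$\sigma^2\gg(p/n)^{q+q^2+\cdots+q^{k-1}}.$$

*Proof.* Induction in (6) gives $p\tau_t\asymp(p/n)\sigma^2+(p/n)^{1+q+\cdots+q^{t-1}}$. Moreover, $\tau_k\sim\sigma^2/n$ exactly when $(p\tau_{k-1})^q=o(\sigma^2)$. ∎

Thus ISLET is fully efficient exactly when $n\gg p/\sigma$. The best two-round procedure with $M=o(p^d)$ is fully efficient exactly when $n\gg p/\sigma^{2/d}$.

**Remark 3 (The row budget).** The restriction on $L$ is sharp up to its logarithm. With $L=m+1$, one can query a basis of $X(T)$ in round 2. Then $X_T^+\bar X=X_T^+X$, and Theorem 2 applies with $X$ in place of $\bar X$. This gives $\xi=X_T^+\varepsilon$, so the second term disappears. Those row sketches occupy order $p^{d+1}$ memory.

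## 5 Discussion

The second term in the ISLET bound is the exact cost of two rounds of sketching with $M=o(p^2)$. Recursion (6) gives the gain from each further round and from a larger sketch.

Our results concern fixed ranks and a fixed number of rounds. The noise may be extremely small, since only $L\log(n/\sigma^2)=o(p)$ is required, but $\sigma=0$ is not covered. The lower bound applies to sketches smaller than $m$, where we do not claim that it is attained. We also leave open the constant-factor range of $M$ between $\operatorname{rank}\mathcal C(A)$ and $(k-1)D_{q+1}$.

Finally, Theorem 4 counts rounds of adaptivity, as in the parallel implementation of [18]. It is not a bound for general streaming algorithms, which can fit several rounds into one pass by splitting the sample.

## A Proofs

Throughout, $A\sim\pi$ and $R_t=\sqrt{N\tau_t}$. For large $p$ the sequence $R_t$ is nonincreasing in $t$, and $R_1\to0$. We condition on the procedure's own randomness.

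At any moment the *history* consists of $y$, $XP_V$ and $P_WX$, with $V$ and $W$ as in Step 3. We may assume that each new column sketch is orthogonal to $V$, and that each new row query is a unit vector orthogonal to $W$. Define

$$a=P_V^\perp A,\qquad v=\sigma^2+\|a\|^2,\qquad Y=P_W^\perp XP_V,\qquad z=P_W^\perp y-YA.\tag{7}$$

Let $f$ be the posterior density of $A$ with respect to $\pi$. We use two elementary facts.

**(P1)** If a set $\mathcal E$ and a number $u$ are determined by the history, then $\mathbb P(A\in\mathcal E,\ f(A)\le u\mid\text{history})\le u\,\pi(\mathcal E)$.

**(P2)** Let a new observation have density $\mathsf p_A$ given $A$ and the history. Let $\mathsf p^*$ be any *reference* density determined by the history. Then the observation increases $\log f(A)$ by at most $\log(\mathsf p_A/\mathsf p^*)+O_P(1)$.

Indeed, the increase is $\log(\mathsf p_A/\bar{\mathsf p})$, where $\bar{\mathsf p}$ is the predictive density, and $\mathbb E[\mathsf p^*/\bar{\mathsf p}]\le1$. Also, $\mathbb E(\log\mathsf p_A/\mathsf p^*)_+\le\mathrm{KL}(\mathsf p_A\|\mathsf p^*)+1$. So the increase is at most $o_P(N)$ whenever this conditional divergence is $o_P(N)$.

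### A.1 The Main Induction

Call a procedure *regular* if it satisfies the following three requirements, with the $\hat A_t$ computed from its own sketches as in Steps 1 and 3.

1. Round 1 consists of the row query $y/\|y\|$, then a column sketch chosen from $y$ alone, then further row queries.
2. For $t\ge2$, the cumulative column space $V_t$ contains $T(\hat A_{t-1})$, and $\|P_{V_t}^\perp\Pi_{<q}^{\hat A_{t-1}}A\|=o_P(R_{t-1}^q)$.
3. $\dim V_k\le M+O(p^{q-1})$ and $\dim W\le L+1$.

For such a procedure put $\hat\tau_1=\tau_1$ and

$$n\hat\tau_t=\sigma^2+\hat\tau_{t-1}^{\,q}\operatorname{tr}\big(P_{V_t}^\perp\mathcal C(\hat A_{t-1})\big),\qquad\hat R_t=\sqrt{N\hat\tau_t}.$$

By passing to subsequences, we may assume that each round $t\ge2$ is either *active*, meaning $\sigma=O(R_{t-1}^q)$, or *inactive*, meaning $R_{t-1}^q=o(\sigma)$. The active rounds come first. In an inactive round $\tau_t\sim\sigma^2/n$. In an active round $n\tau_t=O(R_{t-1}^4)$, so

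$$n\tau_t\to0,\qquad\tau_t/\tau_{t-1}=o(N/n).\tag{8}$$

Let $\mu(R)\propto R^N$ be the volume function of Lemma 3.

**Proposition 1.** *For a regular procedure, the following hold at the end of round 1 and of each active round $t$:*

$$(1-o_P(1))\tau_t\le\hat\tau_t=O_P(\tau_t),\qquad v=(1+o_P(1))n\hat\tau_t,\tag{9}$$

$$\|\hat A_t-A\|=(1+o_P(1))\hat R_t,\tag{10}$$

$$\log\big(f(A)\mu(\hat R_t)\big)\le o_P(N).\tag{11}$$

*Proof.* Step 1 bounds the information in row queries, and Step 2 treats the first round. Steps 3 to 5 carry out the induction. Write $H=H(A)$.

**Step 1 (Row queries).** Consider the row queries that follow the column sketch of round $t$. During them $a$ and $v$ do not change, and $\hat a=P_V^\perp\hat A_t$ is known. Let $z$ denote its value before these queries.

By Lemma 4, the new part of the answer to $w$ has law $N(\zeta a/v,\ I-aa^\top/v)$, where $\zeta=\langle w,z\rangle$. Take the reference law $N(0,\Sigma)$ with $\Sigma=I+\hat a\hat a^\top/\tau_t$. We have

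$$a^\top\Sigma^{-1}a=\min_s\big(\|a-s\hat a\|^2+s^2\tau_t\big)\le\|a-\hat a\|^2+\tau_t.$$

The true covariance is at most $\Sigma$ and has determinant $\sigma^2/v$. The queries are orthonormal, so $\sum\zeta^2\le\|z\|^2$. When $\|\hat A_t\|\le2$, the chain rule therefore bounds the total divergence by

$$CL\log(n/\sigma^2)+\frac{\|z\|^2}{2v^2}\Big(\|P_V^\perp(A-\hat A_t)\|^2+\tau_t\Big).\tag{12}$$

**Step 2 (The first round).** The law of $y$ is the same for every $A\in\Omega$, so initially $f=1$. The first answer is $sA+\nu$, where

$$s=\|y\|/\tilde\sigma^2,\qquad s^2=(1+o_P(1))/\tau_1,\qquad\nu\sim N(0,I-AA^\top/\tilde\sigma^2).$$

Its density is at most $\tilde\sigma/\sigma=e^{o(N)}$ times that of $N(sA,I)$. Take the reference $\int N(sA',I)\,\pi(dA')$. For $h=A'-A$, the log ratio of the densities of $N(sA',I)$ and $N(sA,I)$ is $s\langle\nu,h\rangle-s^2\|h\|^2/2$.

Since $A\perp H$, the vector $g=sP_H\nu$ has $\|g\|^2=(1+o_P(1))N/\tau_1$. For $e\in\mathcal R$ with $\|e\|=O(R_1^2)$, Lemma 2 gives $s\langle\nu,e\rangle=O_P(NR_1)$ uniformly. Lemma 3(b) and (P2) now give (11) after this query. Lemma 5 gives (10).

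At this point $z=0$. The space $V_1$ is independent of $A$, and $\mathbb E[A\otimes A]=I/\prod_jp_j$. Hence $b=P_{V_1}A$ satisfies $\|b\|=o_P(1)$. By Lemma 4, the new rows of the column sketch are independent with law $N(0,I-bb^\top/\tilde\sigma^2)$. For the reference, replace $b$ by $\hat b=P_{V_1}\hat A_1$, or by $0$ if $\|\hat b\|>1/2$. With probability tending to one, the divergence is at most

$$Cn\|bb^\top-\hat b\hat b^\top\|_F^2/\tilde\sigma^4=o_P(nR_1^2/\tilde\sigma^4)=o_P(N).$$

After this sketch $v=\tilde\sigma^2-\|b\|^2$, which gives (9). Also $\|z\|^2=O_P(n\|b\|^2)=o_P(nv)$. So (12) is $o_P(N)$, and (11) holds at the end of the round.

**Step 3 (The residual of any sketch).** Assume (9)–(11) for round $t-1$, and put $B=\hat A_{t-1}$. Let $\Phi$ be determined by the history and Lipschitz in the sense of Lemma 3(c). We claim that

$$\Phi(\Pi_q^BA)=\mathbb E_\omega\Phi\big(\hat\tau_{t-1}^{\,q/2}Q_q^B(\omega_B)\big)+o_P(R_{t-1}^q).\tag{13}$$

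Fix small $s,\delta>0$. With probability tending to one, $A$ lies within $R=(1+\delta)\hat R_{t-1}$ of $B$, and $f(A)\mu(\hat R_{t-1})\le e^{\delta N}$. By (P1), the conditional probability that these events hold and $A$ lies in the exceptional set of Lemma 3(c) is at most

$$C\exp\big((2\delta+CR-cs^2)N\big).$$

This tends to zero when $\delta$ is a small multiple of $s^2$. Replacing $R$ by $\hat R_{t-1}$ changes the mean of $\Phi$ by $O(\delta R^q)$. Letting $s\to0$ proves (13).

Take $\Phi=\|P_{V_t}^\perp\cdot\|$. By the Gaussian Poincaré inequality, the mean in (13) differs from the root mean square by $o_P(R_{t-1}^q)$. Regularity and Lemma 1(c) give $P_{V_t}^\perp A=P_{V_t}^\perp\Pi_q^BA+o_P(R_{t-1}^q)$. Therefore

$$\|P_{V_t}^\perp A\|^2=\hat\tau_{t-1}^{\,q}\operatorname{tr}\big(P_{V_t}^\perp\mathcal C(B)\big)+o_P(R_{t-1}^{2q}).$$

The operator $\mathcal C(B)-\mathcal C(A)$ has rank $O(p^q)$ and norm $o_P(1)$. By Ky Fan's principle, the trace is at least $K_q(M)-o_P(p^q)$. It is also $O_P(p^q)$. Since $K_q(M)\ge cp^q$, this proves (9) for round $t$.

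**Step 4 (The error of $\hat A_t$).** Let round $t$ be active, and put $T=T(B)$. Use the notation (7) before its column sketch, and add primes after it. Put $b=a-a'$. By (8) and (9), $v'/v=o_P(N/n)$ and $\|b\|^2=v-v'$. Lemma 4 gives

$$z'=\sqrt{v'}\,\omega+o_P(\sqrt{Nv'}),\qquad Y'=Y^0-z'b^\top/\|b\|^2.\tag{14}$$

Here, given $A$ and the earlier history, $\omega$ is standard Gaussian on $W^\perp$ and independent of $Y^0$. In particular, $\|Y'-Y^0\|=O_P(\sqrt{nv'/v})=o_P(\sqrt N)$.

Let $\Theta$ be $T$ or $H$. In spectral norm,

$$Y'P_\Theta=P_W^\perp XP_\Theta+o_P(\sqrt n).$$

For $T$ this is exact, because $T\subseteq V_t$. For $x\in H$, the tensor $x-P_Tx$ lies in $\mathcal R$ and has norm $O_P(R_{t-1})\|x\|$, while $\|X\|_\circ$ and $\|Y'\|_\circ$ are $O_P(\sqrt n)$.

By Lemma 2 and $\dim W=o(N)$, both $Y'P_\Theta$ and $Y^0P_\Theta$ have norm at most $(1+o_P(1))\sqrt n$ and squared Frobenius norm $(1+o_P(1))nN$. Conditioning on $Y^0$ and applying Chebyshev's inequality in (14), we obtain

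$$\|P_\Theta Y'^*z'\|^2=(1+o_P(1))\,nNv'.\tag{15}$$

Now $y-\bar XA=z'+P_W\varepsilon$. Since $\sigma^2\le v'$, Lemma 4(c) gives $\|P_W\varepsilon\|^2=o_P(Nv')$. So (15) with $\Theta=T$ yields $\|\xi\|^2=(1+o_P(1))Nv'/n$. As $\bar X=Y'+P_WX$, Theorem 2 applies with $\kappa=O_P(1)$ and proves (10).

**Step 5 (The information in the column sketch).** Let $\varphi_v$ be the density of $N(0,vI)$ on $W^\perp$, a space of dimension $n'$. Let $v_h$ and $z_h=z-Yh$ be the quantities (7) with $A+h$ in place of $A$. Put

$$\Lambda(h)=\log\varphi_{v_h}(z_h)-\log\varphi_v(z),$$

and define $\Lambda'$ in the same way after the sketch. By Lemma 4(b), the likelihood ratio of the sketch under $A+h$ and $A$ is $\exp(\Lambda'(h)-\Lambda(h))$. With $u=v/v_h-1$,

$$\Lambda(h)=\frac{\langle z,Yh\rangle}v-\frac{\|Yh\|^2}{2v}+\frac{n'}2\big(\log(1+u)-u\big)+\frac u2\Big(n'-\frac{\|z_h\|^2}v\Big).\tag{16}$$

Note that $|\sqrt{v_h}-\sqrt v|\le\|P_V^\perp h\|$. The estimates below are uniform over $A+h\in\Omega$ with $\|h\|\le3\hat R_t$.

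Before the sketch, (8) gives $\|h\|/\sqrt v=o_P(N/n)$. By Lemma 4(c), every term of (16) is $O_P(n\|h\|/\sqrt v)$. Hence $\Lambda(h)=o_P(N)$.

After the sketch, Lemma 1(b) gives $\|P_{V_t}^\perp h\|\le\|P_T^\perp h\|=O_P(R_{t-1}R_t)$. So $u'=o_P(\sqrt{N/n})$. By (14), $n'-\|z_h'\|^2/v'=O_P(\sqrt{nN})$. The last two terms of $\Lambda'(h)$ are therefore $o_P(N)$.

Suppose $h=x+e$ with $x\in H$, $e\in\mathcal R$ and $\|e\|\le C\hat R_t^2$. Then $|\langle z',Y'e\rangle|/v'=O_P(N\sqrt{v'})=o_P(N)$ by (8). Consequently

$$\Lambda'(h)-\Lambda(h)\ge\langle g,x\rangle-\frac{\|x\|^2}{2\hat\tau_t}-o_P(N),\qquad g=\frac{P_HY'^*z'}{v'}.$$

By (15), $\|g\|^2=(1+o_P(1))N/\hat\tau_t$.

For the reference density, mix the laws of the sketch over $\pi$ conditioned on the ball of radius $(1+\delta)\hat R_{t-1}$ about $B$. With probability tending to one, this ball contains the ball of radius $3\hat R_t$ about $A$. Parts (a) and (b) of Lemma 3 give

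$$\mathsf p^*/\mathsf p_A\ge e^{-(\delta+o_P(1))N}\mu(\hat R_t)/\mu(\hat R_{t-1}).$$

Since $\delta>0$ is arbitrary, (P2) proves (11) immediately after the column sketch.

Finally, Lemma 1(b) gives $\|P_{V_t}^\perp(A-\hat A_t)\|=O_P(R_{t-1}R_t)$, and $\|z'\|^2/v'^2=O_P(1/\tau_t)$. So (12) is $o_P(N)$, and (11) still holds after the row queries. ∎

### A.2 Proof of Theorem 3

We first treat the inactive rounds, which Proposition 1 does not cover, and then prove the two assertions.

**Step 1 (Inactive rounds).** Consider a regular procedure whose only row query is $y/\|y\|$. Let round $t$ be inactive, and assume inductively that $\|\hat A_{t-1}-A\|=O_P(R_{t-1})$. After its column sketch, $\|a\|=O_P(R_{t-1}^q)=o_P(\sigma)$. We have $\xi=X_T^+(\varepsilon+\eta)$, where $\eta=P_W^\perp Xa$.

The tensor $X^*\varepsilon/\|\varepsilon\|$ is standard Gaussian and independent of $A$. By Lemmas 1 and 2, replacing $T$ by $T(A)$ changes its projection by $o_P(\sqrt N)$. Hence

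$$\|X_T^+\varepsilon\|^2=(1+o_P(1))N\sigma^2/n.$$

By Lemma 4, $\eta=(\|a\|^2/v)z+\eta_0$. Given $A$ and the history, $\eta_0$ is centered Gaussian with covariance at most $\|a\|^2I$. Since $z=\eta+P_W^\perp\varepsilon$,

$$\eta=\frac{\|a\|^2}{\sigma^2}(\varepsilon-P_W\varepsilon)+\frac v{\sigma^2}\eta_0.$$

The history determines $X_T^+$, so $\|X_T^+\eta_0\|=O_P(\|a\|\sqrt{N/n})$. Lemma 4(c) gives $\|X_T^+P_W\varepsilon\|=O_P(\sigma^2/\tilde\sigma+\sigma/\sqrt n)$. Also $\|a\|/\tilde\sigma=O_P(\sqrt{N/n})$. Together these bounds give $\|X_T^+\eta\|=o_P(\sigma\sqrt{N/n})$. Theorem 2 now yields $\|\hat A_t-A\|=(1+o_P(1))R_t$.

**Step 2 (Osculating ISLET).** This procedure is regular, and $V_t\supseteq E_*$ for $t\ge2$. By Lemma 1(a),

$$\operatorname{tr}\big(P_{V_t}^\perp\mathcal C(\hat A_{t-1})\big)\le\operatorname{tr}\big(P_{E_*}^\perp\mathcal C(\hat A_1)\big)+o_P(p^q)=K_q(M)+o_P(p^q).$$

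So $\hat\tau_t=(1+o_P(1))\tau_t$ in every active round. Proposition 1, Step 1 and $m\sim N$ prove (a).

**Step 3 (ISLET).** Put $B=\hat A_1$ and $V_2=T=T(B)$. Write $A=[\![S';U_1+F_1,\dots,U_d+F_d]\!]$ as in (2), so that $\|F_j\|=O_P(R_1)$. Lemmas 1(a) and 5 give $\|S'-S_B\|=\|\Pi_0^B(A-B)\|=o_P(R_1)$. Replacing $S'$ by $S_B$ in $\Pi_1^BA$ produces an element of $H(B)$. Therefore

$$P_T^\perp A=\Pi_2^BA+o_P(R_1^2).$$

This sketch is thus regular, and the preceding arguments give $\|\xi\|=(1+o_P(1))R_2$.

The least squares coefficient used by ISLET is

$$X_T^+y=P_TA+\xi+X_T^+P_WXP_T^\perp A.$$

As $W$ is spanned by $y$ and $B\in T$, the last term has norm $O_P\big(|\langle\tilde A-B,P_T^\perp A\rangle|/\tilde\sigma\big)$. Apply (13) with $t=2$ to $\Phi=\langle\tilde A-B,\cdot\rangle/\|\tilde A-B\|_\circ$, whose mean is zero. Since $\|\tilde A-B\|_\circ=O_P(R_1)$, the last term is $o_P(R_1^3/\tilde\sigma)=o_P(R_2)$. Applying $\psi_B$ and Lemma 1(b) proves (b). ∎

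### A.3 Proof of Theorem 4

Given any $(k,M,L)$-procedure, add the initial row query $y/\|y\|$, and add $\mathcal O_q(\hat A_{t-1})$ to its column sketch in each round $t\ge2$. The enlarged procedure is regular, and its history determines the original output $\hat A$.

Suppose first that $k=1$ or that round $k$ is active. By (P1) and Lemma 3(a), the conditional probability that both

$$\|\hat A-A\|\le(1-\delta)\hat R_k\qquad\text{and}\qquad f(A)\mu(\hat R_k)\le e^{\delta N/2}$$

hold is at most $Ce^{\delta N/2}(1-\delta+C\hat R_k)^N=o_P(1)$. The theorem follows from (9) and (11).

Suppose next that round $k$ is inactive, so that $\tau_k\sim\tau:=\sigma^2/n$. Reveal all of $X$. Then $1/f(A)=\int e^{F}d\pi$, where

$$F(A+h)=\frac{\langle X^*\varepsilon,h\rangle}{\sigma^2}-\frac{\|Xh\|^2}{2\sigma^2}.$$

The vector $g=P_{H(A)}X^*\varepsilon/\sigma^2$ has $\|g\|^2=(1+o_P(1))N/\tau$. By Lemma 2, $\|X^*\varepsilon\|_\circ/\sigma^2=O_P(\sqrt{N/\tau})$ and $\|X\|_\circ^2=(1+o_P(1))n$. So Lemma 3(b) gives (11) with radius $\sqrt{N\tau}$, and the previous paragraph applies again. ∎

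## B Technical Lemmas

The first lemma collects local geometric facts, with constants that do not depend on the side lengths.

**Lemma 1.** *Let $B,B',B''\in\mathbb M$ lie within distance $c$ of some $A\in\Omega$.*

*(a) The operators $\Pi_l^B$ and $\mathcal C(B)$, and the projections onto $T(B)$ and onto each arm, are $C$-Lipschitz functions of $B$ in spectral norm.*

*(b) We have $\psi_B(P_{T(B)}B')=B'$. For $\theta\le c$, the map $\psi_B-\mathrm{id}$ is $C\theta$-Lipschitz on the ball of radius $\theta$ about $B$ in $T(B)$. Moreover,*
$$\|P_{T(B)}^\perp(B'-B'')\|\le C\big(\|B'-B\|+\|B''-B\|\big)\|B'-B''\|.$$

*(c) $\|\Pi_l^BA\|\le C\|B-A\|^l$.*

*Proof.* The matrices $B_{(j)}$ have fixed rank, and their nonzero singular values are bounded above and below. Their pseudoinverses and their row and column projections are therefore Lipschitz in $B$. With (3), this gives (a).

Write $B'=[\![S';U_1+F_1,\dots,U_d+F_d]\!]$ with $U_j^\top F_j=0$. Then $\|F_j\|\le C\|B'-B\|$, and taking $B'=A$ gives (c).

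The projection of $B'$ onto $T(B)$ has core $S'$ and $\Delta_j=F_jS'_{(j)}(S_B)_{(j)}^\top G_j^{-1}$, so (2) recovers $B'$. Formula (2) has bounded second derivatives near $B$, and its derivative at $B$ is the identity. This proves (b). ∎

**Lemma 2.** *If $\nu$ is centered Gaussian with covariance at most $I$, then $\mathbb E\|\nu\|_\circ\le C\sqrt p$. Moreover,*
$$\mathbb E\sup_{h\in\mathcal R,\ \|h\|=1}\big|\|Xh\|-\sqrt n\big|\le C\sqrt p.$$

*Proof.* For $0<\eta\le1$, the unit sphere of $\mathcal R$ has an $\eta$-net of size $(C/\eta)^{Cp}$ [11]. Dudley's inequality gives the first bound. The matrix deviation inequality [14, Theorem 9.1.1] bounds the second expectation by a constant times the Gaussian width. ∎

The next lemma shows that $\pi$ behaves locally like Lebesgue measure in dimension $N$.

**Lemma 3.** *There is a function $\mu(R)=\mu_0R^N$, with $\mu_0$ depending only on $S$ and the $p_j$, such that the following hold for $R\le c$.*

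*(a) Every ball of radius $R$ has $\pi$-measure at most $C\mu(R+CR^2)$.*

*(b) Let $A\in\Omega$, $R=\sqrt{N\tau}\to0$ and $\log(1/R)=o(N)$. Let $g\in H(A)$ satisfy $\|g\|^2=(1+o(1))N/\tau$. Suppose that*
$$F(A+x+e)\ge\langle g,x\rangle-\|x\|^2/(2\tau)-o(N)$$
*uniformly over $A+x+e\in\Omega$ with $x\in H(A)$, $\|x\|\le2R$, $e\in\mathcal R$ and $\|e\|\le CR^2$. Then*
$$\int_{\|A'-A\|\le3R}e^{F(A')}\,\pi(dA')\ge e^{-o(N)}\mu(R).$$

*(c) Let $B\in\mathbb M$, and suppose $|\Phi(h)-\Phi(h')|\le\|h-h'\|$ whenever $h-h'\in\mathcal R$. Put $\bar\Phi=\mathbb E\,\Phi(Q_q^B(R\omega_B/\sqrt N))$. For $s\ge C(R+N^{-1/2})$,*
$$\pi\big\{A':\|A'-B\|\le R,\ |\Phi(\Pi_q^BA')-\bar\Phi|\ge sR^q\big\}\le Ce^{-cs^2N}\mu(R+CR^2).$$

*Proof.* Relative to a fixed frame $U_j$, a uniform frame can be written as

$$U_jO_j(I-\Delta_j^\top\Delta_j)^{1/2}+\Delta_j,\qquad U_j^\top\Delta_j=0.$$

Here $O_j$ is Haar orthogonal and independent of $\Delta_j$. The matrix $\Delta_j$ has density proportional to $\det(I-\Delta_j^\top\Delta_j)^{-1/2}$ on $\{\|\Delta_j\|<1\}$. This is the law of a $(p_j-r_j)\times r_j$ block of a Haar matrix [6, Chapter 7].

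Put $B_O=[\![S;U_1O_1,\dots,U_dO_d]\!]$, and let $x=Q_1(\Delta)\in H(B_O)$ be computed from this decomposition. The Jacobian of $\Delta\mapsto x$ does not depend on $O$. So, given $O$, the density of $x$ on $\{\|x\|\le c\}$ lies between a fixed number $\rho_0$ and $C\rho_0$. Define $\mu(R)$ as $\rho_0$ times the volume of the $N$-dimensional ball of radius $R$. The corresponding tensor $A'$ satisfies

$$\Pi_l^{B_O}A'=Q_l^{B_O}(x)+O(\|x\|^{l+2}),\qquad0\le l\le d.\tag{17}$$

(a) If the ball meets $\Omega$, take the frames of a point of the intersection. Every $A'$ in the ball then has $\|x\|\le CR$. By (17) with $l=1$, for each $O$ the vector $x$ lies in a ball of radius $R+CR^3$.

(b) Take the frames of $A$. Restrict to $\|O_j-I\|\le R^2$ for all $j$, and to $\|x-Rg/\|g\|\|\le R$, where $x=Q_1(\Delta)$ is now computed at $O=I$. This set has measure at least $R^C\mu(R)$. On it, $A'=A+x+e$ with $e\in\mathcal R$ and $\|e\|\le CR^2$. Also $\|x\|^2\le2R\langle g,x\rangle/\|g\|$, so

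$$\langle g,x\rangle-\frac{\|x\|^2}{2\tau}\ge-2R\,\Big|\|g\|-\frac R\tau\Big|=-o(N).$$

(c) Take the frames of $B$. Only those $O$ with $\|B_O-B\|\le CR$ contribute. Since $\Pi_1^BB=0$, equation (17) places $x$ in the centered ball of radius $R+CR^3$. On this ball $x\mapsto\Phi(Q_q^{B_O}(x))$ is $CR^{q-1}$-Lipschitz. By concentration for the uniform law on a ball [14, Section 5.2], it deviates from its mean by $sR^q/2$ on a fraction at most $Ce^{-cs^2N}$ of the ball.

Replacing the uniform radius by the Gaussian one changes this mean by $O(R+N^{-1/2})R^q$. Replacing $B_O$ by $B$ changes it by $O(R^{q+1})$, because their cores in the frames $U_j$ differ by $O(R)$. Now apply (17) with $l=q$. ∎

**Lemma 4 (Conditioning).** *Given $A$ and the history, the unobserved block $P_W^\perp XP_V^\perp$ is Gaussian with mean $za^\top/v$. Its rows are independent, with covariance $I-aa^\top/v$ on $V^\perp$. Consequently:*

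*(a) For a row query $w$, the vector $P_V^\perp X^*w$ has law $N(\langle w,z\rangle a/v,\ I-aa^\top/v)$.*

*(b) For a column sketch $E$, put $b=P_EA$. The block $P_W^\perp XP_E$ has density $\varphi_{v'}(z')/\varphi_v(z)$ relative to the standard Gaussian law. Moreover,*
$$z'=(v'/v)z+\sqrt{v'(1-v'/v)}\,\omega,$$
*where $\omega$ is standard Gaussian on $W^\perp$. If $b\ne0$, then $\omega$ is independent of $Y^0=Y'+z'b^\top/\|b\|^2$.*

*(c) Throughout the $k$ rounds,*
$$\|z\|^2=O_P(nv),\qquad\|Y\|_\circ=O_P(\sqrt n),\qquad\|P_W\varepsilon\|^2=O_P(n\sigma^4/v_*+L\sigma^2),$$
*where $v_*$ is the value of $v$ at the latest row query.*

*Proof.* Given $A$, each observation is a linear function of the Gaussian pair $(X,\varepsilon)$, chosen from earlier observations. By induction, the conditional law is the same as if $V$ and $W$ had been fixed in advance. For fixed $V$ and $W$, the only observation involving the unobserved block is $z=P_W^\perp Xa+P_W^\perp\varepsilon$. Gaussian regression gives the stated law, and hence (a).

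For (b), put $\Xi=P_W^\perp XP_E$. Then $z'=z-\Xi b$ and $v'=v-\|b\|^2$, and Bayes' rule gives the density. The vector $\Xi b$ has law $N(\|b\|^2z/v,\ (\|b\|^2v'/v)I)$. It is independent of the restriction of $\Xi$ to $b^\perp$, which determines $Y^0$.

For (c), row queries do not increase $\|z\|/\sqrt v$, and by (b) a column sketch increases it by at most $\|\omega\|$. This gives the first bound.

The conditional mean of $P_W^\perp X$ is $Y+za^\top/v$. By Jensen's inequality,

$$\|Y\|_\circ\le\mathbb E\big[\|X\|_\circ\mid A,\text{history}\big]+\|z\|/\sqrt v=O_P(\sqrt n).$$

Finally, (a) shows that $\langle w,\varepsilon\rangle=\langle w,z\rangle-\langle X^*w,a\rangle$ has conditional mean $\langle w,z\rangle\sigma^2/v$ and variance at most $\sigma^2$. Summing squares over the queries gives the third bound, since $v$ never increases. ∎

**Lemma 5 (Initialization).** *Put $Z=\tilde A-A$. If (5) holds, then*
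$$\hat A_1-A=P_{H(A)}Z+o_P(R_1),\qquad\|\hat A_1-A\|=(1+o_P(1))R_1.$$
*Property (5) holds for a best rank-$\mathbf r$ approximation of $\tilde A$. It also holds after one HOOI sweep started from frames with $\sin\Theta$ error $O_P(R_1)$.*

*Proof.* By Lemma 4(a), $Z=(\|y\|/n)\nu+O_P(n^{-1/2})A$, where $\nu\sim N(0,I-AA^\top/\tilde\sigma^2)$. Hence

$$\|Z\|_\circ=O_P(R_1),\qquad\|\Pi_0^AZ\|=o_P(R_1),\qquad\|P_{H(A)}Z\|=(1+o_P(1))R_1.$$

By (5) and Lemma 1(b), $\hat A_1-A=P_{T(\hat A_1)}Z+o_P(R_1)$. The self-adjoint operator $P_{T(\hat A_1)}-P_{T(A)}$ has norm $O_P(R_1)$ and range in $\mathcal R$. It therefore maps $Z$ to a tensor of norm $O_P(R_1^2)$. This proves the first assertion.

A best approximation satisfies $\|\hat A_1-A\|\le2\|Z\|_\circ$. With probability tending to one it lies in $\mathbb M$, and then its residual is orthogonal to $T(\hat A_1)$. So (5) holds.

Now consider the update of mode $j$ in a HOOI sweep, with current projections $\check P_i$. The tensor $\tilde A\times_{i\ne j}\check P_i$ is within $O_P(R_1)$ of $A$. The same is then true of its truncated mode-$j$ singular value decomposition $\check B$, and, after all updates, of the output $\hat A_1=\tilde A\times_i\hat P_i$.

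The projection onto the $j$th arm at $\check B$ annihilates $\tilde A$, by the singular value decomposition. It also annihilates $\hat A_1$, which has the same mode-$j$ column space as $\check B$. By Lemma 1(a), the projection of $\tilde A-\hat A_1$ onto the $j$th arm at $\hat A_1$ therefore has norm $O_P(R_1)\|\tilde A-\hat A_1\|_\circ=O_P(R_1^2)$. The core component is zero, so (5) holds. ∎
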